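# Periodic Variable Metrics in the Primal-Dual Fixed-Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relaxed variable metric primal-dual fixed-point algorithm minimizes $f+h\circ L$, where $f$ and $h$ are convex and $\nabla f$ is $1/\beta$-Lipschitz. It uses primal metrics $Q_k$ and dual metrics $P_k$, and its convergence theory requires them to settle down. We ask which metrics can instead be cycled forever. For the unrelaxed algorithm with $\|Q_k^{-1}\|<2\beta$, we prove that a periodic sequence gives weak convergence on all problems with a saddle point and sufficiently small $\|L\|$ if and only if the $P_k$ are multiples of one operator and the $Q_k$ are multiples of one operator. The two multipliers may oscillate independently. If either family is not proportional, however small its variation, there are problems with arbitrarily small $\|L\|$ on which the iterates grow geometrically. For two alternating proportional dual metrics, no relaxation, and a fixed $Q$ with $\|Q^{-1}\|\le\sqrt3\,\beta$, the standard bound $LQ^{-1}L^*\preceq P_k$ is enough for convergence. This bound cannot be enlarged by a uniform factor, and it is not sufficient for period three.

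**Keywords:** primal-dual; variable metric; periodic stepsize; averaging

**MSC:** 65K05; 90C25; 47H05

## 1. Introduction

Let $H$ and $G$ be nonzero real Hilbert spaces. We study the problem

$$\min_{x\in H} f(x)+h(Lx). \tag{1}$$

Here $f:H\to\mathbb R$ is convex with a $1/\beta$-Lipschitz gradient, $h:G\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex, and $L:H\to G$ is bounded and linear. A standard instance is total variation image restoration [2], in which $f$ is a least-squares term and $L$ is a discrete gradient. The saddle function of (1) is

$$K(v,x)=f(x)+\langle Lx,v\rangle-h^*(v).$$

Its set of saddle points $u^*=(v^*,x^*)$ is denoted by $\Omega$. Only problems with $\Omega\ne\emptyset$ are considered.

The primal-dual fixed-point algorithm PDFP²O was found by Loris and Verhoeven [3], by Chen et al. [4], and by Drori et al. [5]. Combettes et al. [6] identified it as a preconditioned forward–backward method. Chen et al. [7] replaced its primal stepsize by a matrix, and Wen et al. [8] introduced varying scalar stepsizes. For constant parameters, Li and Yan [9] found the sharp dual stepsize bound, and Dai and Yan [10] obtained ergodic rates on the full primal range. Huang et al. [1] combined variable metrics with over-relaxation in the algorithm Rv_PDFP²O:

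$$\begin{cases}\tilde v^{k+1}=\operatorname{prox}^{P_k}_{h^*}\Big(v^k+P_k^{-1}L\big(x^k-Q_k^{-1}(\nabla f(x^k)+L^*v^k)\big)\Big),\\ \tilde x^{k+1}=x^k-Q_k^{-1}\big(\nabla f(x^k)+L^*\tilde v^{k+1}\big),\\ u^{k+1}=u^k+\rho_k(\tilde u^{k+1}-u^k),\end{cases} \tag{2}$$

where $u^k=(v^k,x^k)$ and $\tilde u^k=(\tilde v^k,\tilde x^k)$.

The analysis in [1] covers scalar stepsizes and operator metrics by one monotonicity assumption. That assumption excludes the simplest variable metric, namely the alternation of two fixed ones. This leads to our question: *which periodic sequences $(P_k,Q_k)$ can be used in (2)?*

The answer separates scalar stepsizes from operator metrics. Call a family of metrics *proportional* if its members are multiples of one operator. We prove the following.

1. If both families are proportional, then (2) converges for every period $p$, provided that the normalized norm of $L$ is at most $c/p^2$ and the steps and relaxations satisfy (B1) below. The ratio of the primal and dual stepsizes need not converge (Theorem 1).
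2. Let $\rho_k=1$ and $Q_k=Q$ with $\|Q^{-1}\|\le\sqrt3\,\beta$. Then any two proportional dual metrics with $LQ^{-1}L^*\preceq P_k$ can be alternated (Theorem 2). The same statement fails for period three (Example 1).
3. If either periodic family is not proportional, then (2) diverges geometrically on some problems with arbitrarily small $\|L\|$ and $1/\beta$. This holds for all periodic $\rho_k\in(0,2)$ (Theorem 4).

Table 1 compares these results with the closest earlier ones.

**Table 1.** Variation of the metrics in primal-dual splitting. Each convergence result also has stepsize restrictions.

| Source | Variation of the metrics | Outcome |
|---|---|---|
| [1] | Monotone | Convergence |
| [11] | Monotone up to summable factors, times one common scalar step | Convergence |
| [13,14] | Summable changes | Convergence |
| [15] | Scalar steps with a fixed primal-dual ratio | Convergence |
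| Theorems 1 and 2 | Scalar steps with a persistently oscillating ratio | Convergence |
| Theorem 4 | Any periodic nonproportional family | Divergence |

Section 2 fixes the notation and discusses related work. Section 3 proves convergence for proportional metrics. Section 4 proves divergence for all other periodic metrics and states the resulting characterizations. Section 5 concludes.

## 2. Preliminaries and Related Work

A *metric* is a bounded self-adjoint operator $P$ with $P\succeq\alpha I$ for some $\alpha>0$. We write

$$\operatorname{prox}^P_g(w)=\arg\min_v\Big\{g(v)+\tfrac12\langle v-w,P(v-w)\rangle\Big\}.$$

The symbol $\Delta$ denotes a forward difference, so that $\Delta x^k=x^{k+1}-x^k$.

We use three standard facts from [17]. First, a convex function $F$ with a $1/\beta$-Lipschitz gradient satisfies

$$F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\tfrac\beta2\|\nabla F(x)-\nabla F(y)\|^2. \tag{3}$$

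Second, the operator

$$\mathcal M(v,x)=(\partial h^*(v)-Lx)\times\{\nabla f(x)+L^*v\}$$

is maximally monotone with zero set $\Omega$. Hence its graph is sequentially closed for weak convergence of the points and strong convergence of the values. Third, Opial's lemma states that $\{u^k\}$ converges weakly to a point of $\Omega$ if all its weak cluster points lie in $\Omega$ and $\|u^k-u^*\|$ converges for each $u^*\in\Omega$.

*Related Work*

Iteration (2) is a forward–backward method in the metric

$$U_k^{-1}=\operatorname{diag}(P_k-LQ_k^{-1}L^*,\,Q_k).$$

In [1], the sequence $U_k$ is bounded and increasing. Combettes and Vũ [11, Theorem 4.1] assume boundedness and $(1+\eta_k)U_{k+1}\succeq U_k$ with summable $\eta_k\geq 0$. They also allow a scalar step that multiplies both blocks. Under either assumption, $U_k$ converges pointwise [12, Lemma 2.3], so it can be periodic only if it is constant.

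Adaptive and learned primal-dual methods likewise impose summable changes [13,14] or keep the primal-dual ratio fixed [15]. Projective splitting permits arbitrary uniformly bounded metrics in its subproblems [16], but it adds a correction step in a fixed metric.

Our convergence proofs add a multiple of the saddle function to the squared distance. The multiplier is the accumulated difference between the dual and primal steps. This is a discrete version of a corrector from averaging theory [18]. The divergence proof also uses averaging. Its last step rests on the classical observation that switching between two stable oscillators according to the quadrant can be unstable [19]. The work is to produce this switching from one convex function and a prescribed periodic metric.

## 3. Primal-Dual Fixed-Point Algorithm with Oscillating Stepsizes

In this section,

$$Q_k=Q/\gamma_k,\qquad P_k=P/\sigma_k,\qquad \ell=\|P^{-1/2}LQ^{-1/2}\|.$$

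### 3.1. Convergence Analysis

Put $\bar\gamma_k=\rho_k\gamma_k$ and $\bar\sigma_k=\rho_k\sigma_k$. Given $D_0\in\mathbb R$, define

$$\begin{aligned}D_{k+1}&=D_k+\bar\sigma_k-\bar\gamma_k,\\ A_k&=\bar\gamma_k\big(\sigma_k-\tfrac12\bar\gamma_k-D_{k+1}\big),\\ B_k&=\bar\sigma_k\big(\sigma_k-\tfrac12\bar\sigma_k\big)+(\bar\sigma_k-\sigma_k+\sigma_{k+1})D_{k+1}.\end{aligned}$$

We consider two assumptions, in which $\varepsilon\in(0,1)$.

**(B1)**: For all $k$, we have $\gamma_k,\sigma_k\in[\varepsilon,1/\varepsilon]$, $\rho_k\in[1,2-\varepsilon]$, and

$$\rho_k\|Q_k^{-1}\|\le(2-\varepsilon)\beta,\qquad(\rho_k-1)\sigma_k\le(1-\varepsilon)\sigma_{k+1}.$$

**(B2)**: For some integer $p\ge1$, some $D_0$, and all $k$,

$$|D_k|\le\frac p\varepsilon,\qquad\frac1p\sum_{i=k}^{k+p-1}A_i\ge\varepsilon,\qquad\frac1p\sum_{i=k}^{k+p-1}B_i\ge\varepsilon.$$

We will see that (B2) can always be arranged for periodic parameters.

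First we normalize the problem. The substitution $(v,x)\mapsto(P^{1/2}v,Q^{1/2}x)$ reduces the analysis to $P=I$, $Q=I$ and $\|L\|=\ell$. It replaces $\beta$ by $\beta_0=\beta/\|Q^{-1}\|$, computed with the original $Q$. Thus (B1) gives $\bar\gamma_k\le(2-\varepsilon)\beta_0$ and $\beta_0\ge\varepsilon/2$.

Next, fix $u^*\in\Omega$ and set

$$F(x)=f(x^*+x)-f(x^*)-\langle\nabla f(x^*),x\rangle,\qquad g(v)=h^*(v^*+v)-h^*(v^*)-\langle Lx^*,v\rangle.$$

These functions are nonnegative and vanish at zero, and

$$F(x-x^*)+g(v-v^*)=K(v^*,x)-K(v,x^*). \tag{4}$$

The sequence $u^k-u^*$ obeys (2) with $(F,g)$ in place of $(f,h^*)$. In the proofs we therefore take $u^*=0$.

Write $z^k=\tilde v^{k+1}$ and $n^k=\nabla F(x^k)$. Define

$$a^k=-\Delta x^k/\bar\gamma_k,\qquad b^k=\Delta v^k/\bar\sigma_k,\qquad R_k^2=\|a^k\|^2+\|b^k\|^2,\qquad T_k=R_k^2+R_{k+1}^2.$$

These four quantities do not depend on $u^*$. By (2), there is $\zeta^k\in\partial g(z^k)$ such that

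$$a^k=n^k+L^*z^k,\qquad b^k=\hat b^k-\gamma_kL(a^k-\sigma_kL^*b^k),\qquad\hat b^k:=Lx^k-\zeta^k. \tag{5}$$

Moreover,

$$z^k=v^k+\sigma_kb^k,\qquad\Delta z^k=\sigma_{k+1}(c_kb^k+b^{k+1}),\qquad c_k:=\frac{(\rho_k-1)\sigma_k}{\sigma_{k+1}}. \tag{6}$$

Finally, let

$$\mu_k=\langle\Delta n^k,\Delta x^k\rangle\ge0,\qquad\mu_k'=\langle\Delta\zeta^k,\Delta z^k\rangle\ge0.$$

In this subsection, $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on $\varepsilon$.

**Lemma 1.** *Suppose that (B1) holds and $\ell\le1$. There are numbers $e_k\ge0$ such that*

$$\mu_k+\mu_k'+\|\Delta b^k\|^2+\big|\Delta\|a^k\|^2\big|+\big|\Delta\|b^k\|^2\big|+\ell T_k\le Ce_k, \tag{7}$$

$$R_N^2+\sum_{k<N}e_k\le R_0^2+C\ell\sum_{k\le N}R_k^2. \tag{8}$$

**Proof.** By (3), $\beta_0\|\Delta n^k\|^2\le\mu_k$. Hence

$$\|a^k+\Delta n^k\|^2\le\|a^k\|^2-\Big(\frac2{\bar\gamma_k}-\frac1{\beta_0}\Big)\mu_k.$$

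Since $a^k+\Delta n^k=a^{k+1}-L^*\Delta z^k$, it follows that

$$c\mu_k\le-\Delta\|a^k\|^2+C\ell T_k. \tag{9}$$

By (5), $\|\Delta b^k+\Delta\zeta^k\|\le C\ell\sqrt{T_k}$. Therefore $\langle\Delta b^k,\Delta z^k\rangle\le-\mu_k'+C\ell T_k$. By (6),

$$\langle\Delta b^k,\Delta z^k\rangle=\frac{\sigma_{k+1}}2\Big((1+c_k)\Delta\|b^k\|^2+(1-c_k)\|\Delta b^k\|^2\Big).$$

As $0\le c_k\le1-\varepsilon$, we obtain

$$c\big(\mu_k'+\|\Delta b^k\|^2\big)\le-\Delta\|b^k\|^2+C\ell T_k. \tag{10}$$

Let $e_k$ be the sum of $\ell T_k$ and the right-hand sides of (9) and (10). These three terms are nonnegative, which gives (7). Summation gives (8). □

Let $K_k=F(x^k)+\langle Lx^k,z^k\rangle-g(z^k)$ and $\sigma_{-1}=\sigma_0$. The corrected distance is

$$E_k=\tfrac12\|u^k\|^2-D_kK_k+\sigma_{k-1}F(x^k).$$

**Lemma 2.** *Suppose that (B1) holds and $\ell\le1$. Then*

$$\Delta E_k\le-\varepsilon\big(F(x^k)+g(z^k)\big)-A_k\|a^k\|^2-B_k\|b^k\|^2+C(1+|D_{k+1}|)e_k, \tag{11}$$

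$$\big|E_k-\tfrac12\|u^k\|^2\big|\le C(1+|D_k|)R_k\big(\|u^k\|+R_k\big). \tag{12}$$

**Proof.** Inequality (3) and the convexity of $g$ give

$$\langle a^k,x^k\rangle\ge K_k+g(z^k)+\tfrac{\beta_0}2\|n^k\|^2,\qquad\langle\hat b^k,z^k\rangle\le K_k-F(x^k). \tag{13}$$

Thus $|K_k|$ and $F(x^k)$ are both at most $|\langle a^k,x^k\rangle|+|\langle\hat b^k,z^k\rangle|$. This proves (12).

Expanding the squares, we have

$$\tfrac12\Delta\|u^k\|^2=-\bar\gamma_k\langle a^k,x^k\rangle+\tfrac12\bar\gamma_k^2\|a^k\|^2+\bar\sigma_k\langle b^k,z^k\rangle-\bar\sigma_k\big(\sigma_k-\tfrac12\bar\sigma_k\big)\|b^k\|^2.$$

By (5) and the identity $\bar\sigma_k\gamma_k=\sigma_k\bar\gamma_k$,

$$\bar\sigma_k\langle b^k,z^k\rangle=\bar\sigma_k\langle\hat b^k,z^k\rangle-\sigma_k\bar\gamma_k\|a^k\|^2+\sigma_k\bar\gamma_k\langle a^k,n^k\rangle+\sigma_k^2\bar\gamma_k\langle L^*b^k,a^k-n^k\rangle.$$

By Young's inequality, the last term is at most $\frac12\bar\gamma_k\beta_0\|n^k\|^2+C\ell R_k^2$. By convexity,

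$$\bar\gamma_k\langle a^k,n^k\rangle=\mu_k-\langle n^{k+1},\Delta x^k\rangle\le\mu_k-\Delta F(x^k).$$

Using (13) and (7), we arrive at

$$\begin{aligned}\tfrac12\Delta\|u^k\|^2\le{}&(\Delta D_k)K_k-\bar\gamma_kg(z^k)-\bar\sigma_kF(x^k)-\sigma_k\Delta F(x^k)\\&-\bar\gamma_k\big(\sigma_k-\tfrac12\bar\gamma_k\big)\|a^k\|^2-\bar\sigma_k\big(\sigma_k-\tfrac12\bar\sigma_k\big)\|b^k\|^2+Ce_k.\end{aligned} \tag{14}$$

It remains to compute $\Delta K_k$. Convexity gives

$$\Delta F(x^k)-\langle n^k,\Delta x^k\rangle\in[0,\mu_k],\qquad\Delta g(z^k)-\langle\zeta^k,\Delta z^k\rangle\in[0,\mu_k'].$$

With (5) and (7), this yields $\Delta K_k=\langle a^k,\Delta x^k\rangle+\langle b^k,\Delta z^k\rangle+O(e_k)$. Also,

$$\langle b^k,b^{k+1}\rangle-\|b^k\|^2=\tfrac12\big(\Delta\|b^k\|^2-\|\Delta b^k\|^2\big)=O(e_k).$$

Hence, by (6),

$$\Delta K_k=-\bar\gamma_k\|a^k\|^2+(\bar\sigma_k-\sigma_k+\sigma_{k+1})\|b^k\|^2+O(e_k). \tag{15}$$

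Now use $\Delta(D_kK_k)=(\Delta D_k)K_k+D_{k+1}\Delta K_k$, together with (14) and (15). In the resulting bound for $\Delta E_k$, the coefficient of $F(x^k)$ is $-(\bar\sigma_k-\sigma_k+\sigma_{k-1})\le-\varepsilon$. The coefficient of $g(z^k)$ is $-\bar\gamma_k\le-\varepsilon$. This proves (11). □

**Lemma 3.** *Suppose that (B1) holds, $\ell\le1$, $\{D_k\}$ is bounded, and $\sum_kR_k^2<\infty$. Then $\{u^k\}$ converges weakly to a point of $\Omega$. Moreover, for every $u^*\in\Omega$,*

$$\sum_k\big(K(v^*,x^k)-K(\tilde v^{k+1},x^*)\big)<\infty. \tag{16}$$

**Proof.** By (8), $\sum_ke_k<\infty$. By (12),

$$E_k\ge\tfrac14\|u^k\|^2-C(1+|D_k|)^2R_k^2. \tag{17}$$

The last three terms of (11) are absolutely summable. Hence $E_k$ converges, $\{u^k\}$ is bounded, and $\sum_k(F(x^k)+g(z^k))<\infty$. By (4), the last statement is (16).

Since $R_k\to0$, (12) shows that the distance from $u^k$ to the chosen saddle point converges. That saddle point was arbitrary. Finally, in the untranslated variables, $(-\hat b^k,a^k)\in\mathcal M(z^k,x^k)$. This vector tends strongly to zero, and so does $z^k-v^k$. Thus every weak cluster point belongs to $\Omega$, and Opial's lemma applies. □

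We can now prove the first main result.

**Theorem 1.** *Suppose that (B1) holds. Suppose also that either (B2) holds or $(\gamma_k,\sigma_k,\rho_k)$ is $p$-periodic. There is $c(\varepsilon)>0$ such that, if $\ell\le c(\varepsilon)/p^2$, every sequence generated by (2) converges weakly to a point of $\Omega$ and satisfies $\sum_k\|u^{k+1}-u^k\|^2<\infty$.*

**Proof.** (1) Assume (B2) and $\ell\le1$. Then $|A_k|+|B_k|\le Cp$. Set

$$\bar A_k=\frac1p\sum_{i=0}^{p-1}A_{k+i},\qquad\Lambda_k=\sum_{i=0}^{p-1}\Big(1-\frac{i+1}p\Big)A_{k+i}.$$

We have $A_k=\bar A_k+\Lambda_k-\Lambda_{k+1}$, $\bar A_k\ge\varepsilon$ and $|\Lambda_k|\le Cp^2$. Summation by parts and (7) give

$$\sum_{k<N}A_k\|a^k\|^2\ge\varepsilon\sum_{k<N}\|a^k\|^2-Cp^2\Big(R_0^2+R_N^2+\sum_{k<N}e_k\Big).$$

The same estimate holds for $B_k$ and $b^k$. Summing (11), and using (17) and (8), we get

$$\varepsilon\sum_{k\le N}R_k^2\le E_0+Cp^2R_0^2+Cp^2\ell\sum_{k\le N}R_k^2.$$

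If $Cp^2\ell\le\varepsilon/2$, then $\sum_kR_k^2<\infty$, and Lemma 3 applies.

(2) Assume periodicity. Multiply $P$ and all $\sigma_k$ by a common factor so that $\bar\sigma_k$ and $\bar\gamma_k$ have the same mean over a period. The factor lies in $[\varepsilon^2,\varepsilon^{-2}]$, and the algorithm is unchanged. Now $D_k$ is periodic. A direct expansion gives

$$A_k+B_k=\rho_k(2-\rho_k)\gamma_k\sigma_k+\Delta\big(\tfrac12D_k^2+\sigma_kD_k\big).$$

The mean of $A_k+B_k$ therefore lies in $[c,C]$ and does not depend on $D_0$. The mean of $A_k$ is a strictly decreasing affine function of $D_0$. Choose $D_0$ so that the means of $A_k$ and $B_k$ are equal. Both then lie in $[c/2,C/2]$.

By the definition of $A_k$, the mean of $D_{k+1}$ with weights $\bar\gamma_k$ is $O(1)$. Since $|\Delta D_k|\le C$, we have $|D_k|\le Cp$. Thus (B1) and (B2) hold with a smaller constant depending only on $\varepsilon$, and part (1) applies. □

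For a given $L$, the condition on $\ell$ can be met by multiplying $P$ by a large constant, that is, by shortening all dual steps in the same proportion.

### 3.2. Convergence with the Full Dual Stepsize

When only the dual stepsize varies, the smallness of $\ell$ can be removed in two cases.

**Theorem 2.** *Let $\rho_k=1$, $Q_k=Q$ and $P_k=P/\sigma_k$, with $LQ^{-1}L^*\preceq P_k$ for all $k$. Suppose that one of the following holds:*

(1) *$\big|\sum_{k=i}^j(\sigma_k-1)\big|\le\theta$ for all $i\le j$, where $0\le\theta<1/3$;*

(2) *$\sigma_k$ alternates between $1+\theta$ and $1-\theta$, where $0<\theta<1$.*

*Suppose also that $t=\|Q^{-1}\|/\beta$ satisfies*

$$\theta(t-1)^2<2(2-t), \tag{18}$$

*which is always true if $t\le\sqrt3$. Then every sequence generated by (2) converges weakly to a point of $\Omega$ and satisfies $\sum_k\|u^{k+1}-u^k\|^2<\infty$.*

Any two distinct positive dual stepsizes can be put in the form of case (2) by rescaling $P$. For $\theta=0$, the theorem reduces to the parameter range of [4].

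**Proof.** We use the normalization of Section 3.1, with $\gamma_k=1$ and $\beta_0=1/t$. The step condition becomes $\sigma_k\ell^2\le1$. Since $\sup_k\sigma_k\ge1$, we have $\ell\le1$. In both cases we can choose $D_0$ so that $0\le D_k\le\theta$. Since (18) implies $t<2$, (B1) holds. By Lemma 3, it suffices to prove that $\sum_kR_k^2<\infty$.

For $k\ge1$, put

$$w^k=L^*v^k,\qquad m_k=\|\Delta v^k\|^2-\sigma_k\|\Delta w^k\|^2\ge0,\qquad\Gamma_k=\langle x^k,w^k\rangle-g(v^k).$$

The iteration reads

$$x^{k+1}+w^{k+1}=x^k-n^k,\qquad\zeta^k=L(x^{k+1}+\Delta w^k)-\Delta v^k/\sigma_k\in\partial g(v^{k+1}).$$

Take squared norms in the first relation and use $g\ge0$. Then apply the subgradient inequality for $\zeta^k$ at the points $0$ and $v^k$. This gives, in turn,

$$\begin{aligned}\tfrac12\Delta\|x^k\|^2&\le-\langle n^k,x^k\rangle+\tfrac12\|n^k\|^2-\Gamma_{k+1}-\tfrac12\|w^{k+1}\|^2,\\ \tfrac12\Delta\|v^k\|^2&\le\sigma_k\Gamma_{k+1}+\tfrac{\sigma_k}2\Delta\|w^k\|^2-\tfrac12m_k,\\ \Delta\Gamma_k&\ge m_k/\sigma_k-\langle n^k+w^{k+1},w^k\rangle.\end{aligned}$$

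Hence $V_k=\frac12\|u^k\|^2-D_k\Gamma_k$ satisfies $\Delta V_k\le X_k+Y_k$, where

$$\begin{aligned}X_k&=-\langle n^k,x^k\rangle+\tfrac12\|n^k\|^2+D_k\langle n^k,w^k\rangle,\\ Y_k&=\tfrac{\sigma_k-1}2\|w^{k+1}\|^2-\tfrac{\sigma_k}2\|w^k\|^2+D_k\langle w^{k+1},w^k\rangle-\Big(\tfrac12+\tfrac{D_k}{\sigma_k}\Big)m_k.\end{aligned}$$

We first bound $X_k$. Let $\hat F_k=F(x^k)-\frac{\beta_0}2\|n^k\|^2$. By (3), $\hat F_k\ge0$ and $\langle n^k,x^k\rangle\ge\hat F_k+\beta_0\|n^k\|^2$. Since $w^k=x^{k-1}-x^k-n^{k-1}$, (3) also gives

$$\begin{aligned}\langle n^k,w^k\rangle&\le\hat F_{k-1}-\hat F_k-\beta_0\|n^k\|^2+(\beta_0-1)\langle n^k,n^{k-1}\rangle\\&\le\hat F_{k-1}+\frac{(1-\beta_0)^2}{4\beta_0}\|n^{k-1}\|^2=:Z_k.\end{aligned}$$

Here $Z_k\ge0$. As $0\le D_k\le\theta<1$, we obtain

$$X_k\le\theta(Z_k-Z_{k+1})-\frac{2(2-t)-\theta(t-1)^2}{4t}\|n^k\|^2. \tag{19}$$

(1) We have $\sigma_k-2D_k=1+D_{k+1}-3D_k\ge1-3\theta$. Bounding the inner product in $Y_k$ by half the sum of the squares yields

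$$Y_k\le\tfrac12\Delta\big(D_k\|w^k\|^2\big)-\tfrac{1-3\theta}2\|w^k\|^2-\tfrac12m_k.$$

Moreover, $V_k-\frac12D_k\|w^k\|^2\ge(\frac12-\theta)\|u^k\|^2\ge0$. Together with (19), this shows that $\|n^k\|^2$, $\|w^k\|^2$ and $m_k$ are summable.

(2) Now $\bar m_k=\|\Delta v^k\|^2-(1+\theta)\|\Delta w^k\|^2$ is nonnegative for all $k$. Consider an index with $\sigma_k=1+\theta$. Then $D_k=0$, $D_{k+1}=\theta$, $m_k=\bar m_k$ and $m_{k+1}=\bar m_{k+1}+2\theta\|\Delta w^{k+1}\|^2$. We have

$$Y_k+Y_{k+1}=\theta\|w^{k+1}\|^2-\tfrac{1+\theta}2\|w^k\|^2-\tfrac{1-\theta}2\|w^{k+1}\|^2-\tfrac\theta2\|\Delta w^{k+1}\|^2-\tfrac12m_k-\tfrac{1+\theta}{2(1-\theta)}m_{k+1}.$$

Young's inequality gives

$$\theta\|w^{k+1}\|^2\le\frac{1+\theta}2\|w^{k+2}\|^2+\frac{\theta(1+\theta)}{1-\theta}\|\Delta w^{k+1}\|^2.$$

Therefore

$$Y_k+Y_{k+1}\le\tfrac{1+\theta}2\big(\|w^{k+2}\|^2-\|w^k\|^2\big)-\tfrac{1-\theta}2\|w^{k+1}\|^2-\tfrac\theta2\|\Delta w^{k+1}\|^2-\tfrac12(\bar m_k+\bar m_{k+1}).$$

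At these indices, $V_k-\frac{1+\theta}2\|w^k\|^2\ge0$. Summing over them and using (19), we again find that $\|n^k\|^2$, $\|w^k\|^2$ and $m_k$ are summable over all $k$.

In both cases, $a^k=n^k+w^{k+1}$ and $\sigma_k^2\|b^k\|^2=m_k+\sigma_k\|\Delta w^k\|^2$. Hence $\sum_kR_k^2<\infty$. □

The next example shows that neither the period nor the dual bound in case (2) can be increased.

**Example 1.** Let $H=G=\mathbb R$, $f=0$, $h^*=0$, $L=Q_k=\rho_k=1$ and $P_k=1/\lambda_k$. One step multiplies $(x,v)^T$ by

$$T(\lambda_k)=\begin{pmatrix}1-\lambda_k&\lambda_k-1\\ \lambda_k&1-\lambda_k\end{pmatrix}.$$

The matrix $T(\lambda)T(0)^{p-1}$ has trace $2-(p+1)\lambda$ and determinant $1-\lambda$. Its characteristic polynomial takes the value $4-(p+2)\lambda$ at $-1$. It therefore has an eigenvalue below $-1$ whenever $\lambda>4/(p+2)$. By continuity, the periodic schedule $(\lambda',\dots,\lambda',\lambda)$ has divergent orbits for small $\lambda'>0$. The same holds for a constant relaxation close to $1$.

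For $p=1$, this is the bound $4/3$ of [9]. For $p=2$, it shows that Theorem 2 fails under $LQ^{-1}L^*\preceq cP_k$ for any constant $c>1$. For $p=3$, divergence occurs with every $\lambda_k$ in $(0,1)$. In particular, the pointwise ranges for dynamic stepsizes listed in [1, Table 1] do not by themselves ensure convergence.

### 3.3. Convergence Rates

The oscillation preserves the $O(1/N)$ order of the ergodic estimate in [1].

**Theorem 3.** *Suppose that the assumptions of Theorem 1 or Theorem 2 hold. Let $\overline X^N=\frac1N\sum_{k<N}x^k$ and $\overline V^N=\frac1N\sum_{k<N}\tilde v^{k+1}$. Then, for each $u^*\in\Omega$,*

$$K(v^*,\overline X^N)-K(\overline V^N,x^*)=O(1/N),\qquad\min_{k\le N}\|u^{k+1}-u^k\|=o(1/\sqrt N).$$

**Proof.** The first estimate follows from (16) and Jensen's inequality. The second follows because $\sum_{N/2\le k\le N}\|u^{k+1}-u^k\|^2\to0$. □

## 4. Divergence under Nonproportional Metrics

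Throughout Sections 4.1 and 4.2 we make the following assumption.

**(B3)**: The sequence $(P_k,Q_k,\rho_k)$ is $p$-periodic, $\rho_k\in(0,2)$, and at least one of the families $\{P_k\}$ and $\{Q_k\}$ is not proportional.

The construction uses a convex function with a long, narrow valley. The iterates oscillate slowly along the valley, while the changing metric makes them zigzag across it. The zigzag alters the speed of the slow motion by an amount that depends on the steepness of the walls. We choose the walls so that the slow oscillation gains energy on every half-turn. The auxiliary notation of Section 3 is no longer in force.

### 4.1. Reduction to Three Variables

Let $\phi:\mathbb R^2\to\mathbb R$ be strongly convex with a Lipschitz gradient and $\nabla\phi(0)=0$. Let $\omega\in(0,1]$ and $\mathbf 1=(1,1)^T$. Sums without limits run over one period.

**Lemma 4.** *Suppose that (B3) holds. There are $p$-periodic numbers $\gamma_k>0$, $\vartheta_k\ge0$ and positive definite matrices $W_k=\begin{pmatrix}\alpha_k&\tau_k\\ \tau_k&\nu_k\end{pmatrix}$, independent of $\phi$ and $\omega$, such that*

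$$\sum\gamma_k=1,\qquad\sum W_k=I,\qquad\Sigma:=\sum\big(\vartheta_k-\tfrac12\big)\tau_k^2\ne0. \tag{20}$$

*For each $\phi$ and $\omega$, there is a problem (1) with $0\in\Omega$, $\|L\|\le C\omega$ and $\operatorname{Lip}(\nabla f)\le C\operatorname{Lip}(\nabla\phi)$ on which (2) induces a recursion in $(y,\xi)\in\mathbb R^2\times\mathbb R$, with arbitrary initial value, of the form*

$$\begin{aligned}y^{k+1}&=y^k+W_k\big(\omega\bar\xi^k\mathbf 1-\nabla\phi(\hat y^k)\big),\qquad\hat y^k=y^k+\vartheta_k\Delta y^k,\\ \xi^{k+1}&=\xi^k-\omega\gamma_k\langle\mathbf 1,\bar y^k\rangle.\end{aligned} \tag{21}$$

*One of $y^k,\xi^k$ is a bounded linear function of $x^k$, and the other is a bounded linear function of $v^k$. Moreover,*

$$|\Delta y^k|+|\bar y^k-y^k|+|\bar\xi^k-\xi^k|\le C\big(\omega|\xi^k|+\omega|y^k|+|\nabla\phi(y^k)|\big). \tag{22}$$

*The constants $C$ do not depend on $\phi$ or $\omega$. If $\nabla\phi$ is positively homogeneous of degree one, so is the recursion.*

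**Proof.** A nonproportional family of positive definite forms remains nonproportional on some plane. Indeed, it suffices to take two vectors on which the ratio of two of the forms differs. Also, a nonproportional family of positive definite $2\times2$ matrices can be brought by a common congruence to one with sum $I$ and a nondiagonal member. To see this, first normalize the sum and then rotate away from the eigenvectors of a nonscalar member.

(1) Suppose that $\{P_k\}$ is not proportional. By these remarks, there is an injective linear map $J:\mathbb R^2\to G$ such that the matrices $W_k=\rho_k(J^*P_kJ)^{-1}$ have sum $I$ and some $\tau_k\ne0$. Choose $\mathbf e\in G$ with $J^*\mathbf e=\mathbf 1$. Choose $\mathbf c\in H$ so that the numbers $\gamma_k=\rho_k\langle\mathbf c,Q_k^{-1}\mathbf c\rangle$ have sum $1$. Define

$$f=0,\qquad h=\phi^*\circ J^*,\qquad Lx=\omega\langle\mathbf c,x\rangle\mathbf e.$$

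Then $h^*(Jy)=\phi(y)$, and $h^*=+\infty$ outside the range of $J$. Start with $v^0$ in that range, and write $v^k=Jy^k$ and $\xi^k=\langle\mathbf c,x^k\rangle$. The optimality condition of the proximal step gives (21) with

$$\vartheta_k=1/\rho_k,\qquad\bar y^k=\hat y^k,\qquad\bar\xi^k=\xi^k-\omega\rho_k^{-1}\gamma_k\langle\mathbf 1,y^k\rangle.$$

Since $\rho_k<2$, we have $\Sigma>0$. By the monotonicity of $\nabla\phi$,

$$\langle W_k^{-1}\Delta y^k,\Delta y^k\rangle\le\langle\omega\bar\xi^k\mathbf 1-\nabla\phi(y^k),\Delta y^k\rangle,$$

which implies (22).

(2) Suppose that $\{Q_k\}$ is not proportional. Choose an injective linear map $J:\mathbb R^2\to H$ such that the matrices $W_k=\rho_kJ^*Q_k^{-1}J$ have sum $I$ and some $\tau_k\ne0$. Choose $\mathbf c\in G$ so that the numbers $\gamma_k=\rho_k\langle\mathbf c,P_k^{-1}\mathbf c\rangle$ have sum $1$. Define

$$f=\phi\circ J^*,\qquad h^*=0,\qquad Lx=-\omega\langle\mathbf 1,J^*x\rangle\mathbf c.$$

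For $y^k=J^*x^k$ and $\xi^k=\langle\mathbf c,v^k\rangle$, we obtain (21) with $\vartheta_k=0$ and

$$\bar y^k=y^k+\rho_k^{-1}W_k\big(\omega\xi^k\mathbf 1-\nabla\phi(y^k)\big),\qquad\bar\xi^k=\xi^k-\omega\rho_k^{-1}\gamma_k\langle\mathbf 1,\bar y^k\rangle.$$

Here $\Sigma<0$, and (22) is immediate. In both cases the remaining statements follow from the formulas. □

We now choose $\phi$. Let $\chi$ be a smooth odd function with $\chi(t)=\operatorname{sgn}t$ for $|t|\ge1$. Put

$$\Theta(t,n)=\tfrac12n|n|\,\chi(t/|n|)\quad(n\ne0),\qquad\Theta(t,0)=0.$$

This function is smooth where $n\ne0$, and it equals $\frac12\operatorname{sgn}(t)\,n|n|$ where $|n|\le|t|$. Its gradient is therefore locally Lipschitz away from the origin. Since $\Theta$ is homogeneous of degree two, the gradient is globally Lipschitz.

Fix $\eta$ with $\eta\Sigma<0$ and $|\eta|\operatorname{Lip}(\nabla\Theta)\le\frac12$. In particular, $|\eta|\le\frac12$. For $\delta\in(0,1]$, set

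$$\Phi(t,n)=\tfrac12(t^2+n^2)+\eta\Theta(t,n),\qquad\phi(y_1,y_2)=\delta\,\Phi(\omega^{3/4}y_1,y_2). \tag{23}$$

Then $\phi$ is even, strongly convex and homogeneous of degree two, and $\operatorname{Lip}(\nabla\phi)\le3\delta/2$.

Write $y=(s,\omega q)$. Then $|\partial_1\phi(y)|\le C\omega^{3/2}(|s|+|q|)$ and $\partial_2\phi(y)=\omega\psi(s,q)$, where

$$\psi(s,q)=\delta\,\partial_2\Phi(\omega^{-1/4}s,q).$$

We have $\psi(s,0)=0$. The difference quotients of $\psi$ in $q$ lie in $[\delta/2,3\delta/2]$, and $\psi$ is $\delta\omega^{-1/4}$-Lipschitz in $s$. Furthermore,

$$\psi(s,q)=\delta\big(1+\eta\operatorname{sgn}(sq)\big)q\qquad\text{if }|q|\le\omega^{-1/4}|s|. \tag{24}$$

From now on, a hat has the meaning it has in (21). For example, $\hat q^k=q^k+\vartheta_k\Delta q^k$. The constants $C$ and those in $O(\cdot)$ are independent of $\delta$ and $\omega$.

Let $Z_k=|s^k|+|q^k|+|\xi^k|$ and $\psi_k=\psi(\hat s^k,\hat q^k)$. The right-hand side of (22) is $O(\omega Z_k)$. Hence $|\hat s^k|+|\hat q^k|\le CZ_k$, and (21) becomes

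$$\begin{aligned}\Delta s^k&=\omega\big[\alpha_k\xi^k+\tau_k(\xi^k-\psi_k)+O(\omega^{1/2}Z_k)\big],\\ \Delta q^k&=\tau_k\xi^k+\nu_k(\xi^k-\psi_k)+O(\omega^{1/2}Z_k),\\ \Delta\xi^k&=-\omega\big[\gamma_ks^k+O(\omega Z_k)\big].\end{aligned} \tag{25}$$

### 4.2. Geometric Growth

In (25), the variables $s$ and $\xi$ are slow and $q$ is fast. We first describe the fast motion against a wall of constant steepness $\kappa$.

**Lemma 5.** *For small $\kappa>0$, the recursion $\Delta N_k=\tau_k-\kappa\nu_k\hat N_k$ has a unique $p$-periodic solution. This solution is bounded as $\kappa\to0$, and*

$$m(\kappa):=1-\kappa\sum\tau_k\hat N_k=1-\kappa\Sigma+O(\kappa^2).$$

**Proof.** The recursion is equivalent to $(1+\kappa\nu_k\vartheta_k)\Delta N_k=\tau_k-\kappa\nu_kN_k$. Since $\sum\nu_k=1$ and $\sum\tau_k=0$, its period map has the form

$$N\mapsto\big(1-\kappa+O(\kappa^2)\big)N+O(\kappa).$$

The fixed point is thus unique and $O(1)$, and $\Delta N_k=\tau_k+O(\kappa)$. By periodicity, $\sum N_k\Delta N_k=-\frac12\sum(\Delta N_k)^2$. Hence

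$$\sum\tau_k\hat N_k=\sum\big(\vartheta_k-\tfrac12\big)(\Delta N_k)^2+O(\kappa)=\Sigma+O(\kappa).\qquad\square$$

Next we show that the fast variable stays under control. Let $r_k=\sqrt{(s^k)^2+(\xi^k)^2}$.

**Lemma 6.** *There is $M>0$ such that the following holds for small $\delta$, and for $\omega$ small depending on $\delta$. If $\delta|q^0|\le Mr_0$, then for all $k$ we have $\delta|q^k|\le Mr_k$ and*

$$|\Delta s^k|+|\Delta\xi^k|\le C\omega r_k, \tag{26}$$

$$|s^{k+p}-s^k-\omega\xi^k|\le C\omega\Big(\delta+\frac{\omega^{1/2}}\delta\Big)r_k,\qquad|\xi^{k+p}-\xi^k+\omega s^k|\le\frac{C\omega^2}\delta r_k. \tag{27}$$

**Proof.** Write $\psi_k=\kappa_k\hat q^k$ with $\kappa_k\in[\delta/2,3\delta/2]$, and solve the second line of (25) for $q^{k+1}$. Apart from the error term, the coefficient of $q^k$ is $1-\nu_k\kappa_k/(1+\vartheta_k\nu_k\kappa_k)$. Thus there are $c_0,C_0>0$ such that, for small $\delta$,

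$$|q^{k+1}|\le\big(1-c_0\delta+C_0\omega^{1/2}\big)|q^k|+C_0r_k. \tag{28}$$

Take $M=2C_0/c_0$ and $\omega\le\delta^2$. Suppose that $\delta|q^k|\le Mr_k$. Then $\delta Z_k\le Cr_k$, and so $|\psi_k|\le Cr_k$. Now (25) gives (26) and $|\Delta q^k|\le Cr_k$. By (28), for small $\omega$,

$$\delta|q^{k+1}|\le M\big(1-\tfrac12c_0\delta+C_0\omega^{1/2}\big)r_k\le M(1-C\omega)r_k\le Mr_{k+1}.$$

By induction, these estimates hold for all $k$.

The Lipschitz bounds for $\psi$ now give $|\psi_{k+1}-\psi_k|\le C\delta r_k$. Since $\sum\tau_i=0$, it follows that $\sum_{i=k}^{k+p-1}\tau_i\psi_i=O(\delta r_k)$. Summing (25) over a period and using (20) and (26) proves (27). □

We are ready for the second main result.

**Theorem 4.** *Suppose that (B3) holds. For all $\beta>0$ and $\ell_0>0$, there is a problem (1) with a $1/\beta$-Lipschitz gradient $\nabla f$, with $\|L\|\le\ell_0$ and with $0\in\Omega$, on which some sequence generated by (2) satisfies*

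$$\|u^k\|\ge c\,\Lambda^k\qquad\text{for some }c>0,\ \Lambda>1.$$

*Both $\{x^k\}$ and $\{v^k\}$ are unbounded.*

**Proof.** We use the problem of Lemma 4 with the function (23).

(1) *Choice of $\delta$.* Put $\kappa_\pm=\delta(1\pm\eta)$ and $m_\pm=m(\kappa_\pm)$. Let $N_k^\pm$ be the corresponding solutions from Lemma 5. That lemma gives

$$m_+-m_-=-2\delta\eta\Sigma+O(\delta^2).$$

Fix $\delta$ so small that

$$\tfrac12\le m_-<m_+\le2,\qquad1/\kappa_\pm+\hat N_k^\pm>0\quad\text{for all }k.$$

We also require that Lemma 6 applies, that $C\delta\le\frac12$ in (27), and that $\operatorname{Lip}(\nabla f)\le1/\beta$. Then fix $T>2\pi$ with

$$\tfrac1{16}(m_+/m_-)^{(T-2\pi)/(4\pi)}\ge3,$$

and put $n=p\lceil T/\omega\rceil$. We claim that, for all small $\omega$, every orbit with $r_0=1$ and $\delta|q^0|\le M$ satisfies

$$r_n\ge2,\qquad\max_{k\le n}|s^k|\ge2,\qquad\max_{k\le n}|\xi^k|\ge2. \tag{29}$$

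(2) *Passage to a limit.* Suppose that (29) fails for a sequence of such orbits with $\omega\to0$. Interpolate linearly the points $(s^{jp},\xi^{jp})$, placed at the times $j\omega$. By (26), these curves are uniformly Lipschitz, bounded, and bounded away from zero on $[0,T+1]$. A subsequence converges uniformly to a Lipschitz curve $(S,X)$.

Let $r=\sqrt{S^2+X^2}$. Then $r(0)=1$, and (27) gives

$$X'=-S,\qquad|S'-X|\le r/2\quad\text{almost everywhere}.$$

The polar angle of $(X,S)$ has derivative $(XS'-SX')/r^2\ge\frac12$. The curve therefore meets the axes at isolated times, and each half-turn takes time at most $2\pi$.

(3) *Motion inside a quadrant.* Consider a compact time interval on which $\pm SX>0$. At the corresponding indices, $\hat s^k$ and $\xi^k$ stay away from zero, while $q^k$ is bounded. Define

$$\bar q^k=\xi^k\big(1/\kappa_\pm+N_k^\pm\big).$$

For small $\omega$, the number $\bar q^k+\vartheta_k\Delta\bar q^k$ has the sign of $\xi^k$, by the choice of $\delta$. Hence (24) gives, uniformly as $\omega\to0$,

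$$\psi\big(\hat s^k,\bar q^k+\vartheta_k\Delta\bar q^k\big)=\xi^k\big(1+\kappa_\pm\hat N_k^\pm\big)+o(1).$$

By the definition of $N_k^\pm$, the sequence $\bar q^k$ thus satisfies the second line of (25) up to $o(1)$. Subtract the two recursions. Since the difference quotients of $\psi$ in $q$ lie in $[\delta/2,3\delta/2]$, we obtain, as in (28),

$$|q^{k+1}-\bar q^{k+1}|\le(1-c_0\delta)|q^k-\bar q^k|+o(1).$$

The interval contains $O(1/\omega)$ indices. So the sum of $\omega|q^k-\bar q^k|$ over them tends to zero. When the first line of (25) is summed, we may therefore replace $\xi^k-\psi_k$ by $-\kappa_\pm\hat N_k^\pm\xi^k$ in the limit. This proves that

$$S'=m_\pm X,\qquad X'=-S\qquad\text{where }\pm SX>0. \tag{30}$$

(4) *Growth.* By (30), the quantity $S^2+m_\pm X^2$ is constant within each quadrant. Starting on the axis $S=0$, the curve first crosses a quadrant with $SX>0$ and then one with $SX<0$. On its return to the axis, $|X|$ has been multiplied by $\sqrt{m_+/m_-}$.

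Within one quadrant, $r$ changes by a factor of at most $\sqrt2$. By time $t$, the curve has completed at least $t/(2\pi)-2$ half-turns between visits to $S=0$. Hence

$$r(t)\ge\tfrac14(m_+/m_-)^{t/(4\pi)-1}\ge\tfrac1{16}(m_+/m_-)^{t/(4\pi)}.$$

Thus $r\ge3$ on $[T-2\pi,T]$, and the curve meets both axes during this interval. By uniform convergence, (29) holds far along the subsequence. This contradiction proves the claim.

Finally, fix $\omega$ so small that the claim holds and $\|L\|\le\ell_0$. Start from $(s^0,q^0,\xi^0)=(0,0,1)$. The recursion is positively homogeneous, $n$ is a multiple of $p$, and the bound $\delta|q^k|\le Mr_k$ persists. We can therefore apply (29) repeatedly. It gives $r_{jn}\ge2^j$, and it shows that both $s^k$ and $\xi^k$ are unbounded. Estimate (26) controls the intermediate indices. Since $r_k\le C\|u^k\|$, the theorem follows. □

**Example 2.** Let $H=\mathbb R$, $G=\mathbb R^2$ and $Q_k=\rho_k=1$. Let $P_k$ alternate between $I$ and $\operatorname{diag}(1,1+\epsilon)$, for any $\epsilon>0$. In the problem constructed above, $f=0$ and $h$ is smooth and strongly convex. The objective $h(Lx)$ is a positive multiple of $x^2$, and the saddle point is unique. For small $\omega$, the algorithm converges with either metric alone. With the two in alternation, it has geometrically growing orbits.

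### 4.3. Characterization of Periodic Metrics

Combining the two sections answers the question posed in the introduction.

**Corollary 1.** *Let $\rho_k=1$, and let $(P_k,Q_k)$ be periodic with $\|Q_k^{-1}\|<2\beta$. The following are equivalent:*

(1) *There is $\ell_0>0$ such that, for every problem (1) with $\Omega\neq\emptyset$ and $\|L\|\le\ell_0$, every sequence generated by (2) converges weakly to a point of $\Omega$.*

(2) *There is $\ell_0>0$ such that all these sequences are bounded.*

(3) *Each of the families $\{P_k\}$ and $\{Q_k\}$ is proportional.*

**Proof.** Weakly convergent sequences are bounded, so the first statement implies the second. The second implies the third by Theorem 4. Under the third, (B1) holds for some $\varepsilon$, and Theorem 1 gives the first. □

**Corollary 2.** *Let $\rho_k=1$ and $Q_k=Q$ with $\|Q^{-1}\|\le\sqrt3\,\beta$. Let $P_k$ alternate between $P_0$ and $P_1$. Then (2) converges weakly to a saddle point, from every initial point and on every problem (1) with $\Omega\neq\emptyset$ and $LQ^{-1}L^*\preceq P_i$ for $i=0,1$, if and only if $P_1$ is a multiple of $P_0$.*

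**Proof.** Sufficiency is Theorem 2. Necessity follows from Theorem 4, because the two operator inequalities hold when $\|L\|$ is small. □

## 5. Conclusions

We determined which periodic metrics are safe for the unrelaxed primal-dual fixed-point algorithm when $\|L\|$ is small. The primal and dual metrics may each be rescaled periodically and independently. Any other periodic change causes geometric divergence on some convex problem, and relaxation in $(0,2)$ does not prevent it. For two alternating dual metrics and a fixed primal metric with $\|Q^{-1}\|\le\sqrt3\,\beta$, the characterization holds on the whole standard dual range.

We do not claim that the order $p^{-2}$ in Theorem 1 or the constants $1/3$ and $\sqrt3$ in Theorem 2 are optimal. We also leave open whether Theorem 1 holds for under-relaxation, or without the condition in (B1) that links $\rho_k$ to consecutive dual steps.
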